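\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}

\title{Uniqueness of the Indicator Basis for Targeted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The highly adaptive lasso (HAL) estimates a function by an $\ell_1$-bounded combination of orthant indicators. Its squared error is $n^{-2/3}$, up to logarithms, in every dimension, and this rate controls the second-order remainder of the targeted minimum loss-based estimator (TMLE) built on it. Van der Laan (2017) asked whether this basis is unique.

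We answer the question for all bases of indicator functions that can be described by polynomial inequalities. Either the basis consists of pieces of boxes in finitely many fixed features, and then it has the HAL rate, or no estimator over its $\ell_1$-ball beats $n^{-3/5}$. If the basis does not depend on the origin and units of the covariates, the first alternative places its ball inside a sectional variation ball. For trees of bounded depth with such invariant splits we find every possible rate: it is $n^{-(r+1)/(2r+1)}$ up to logarithms, where $r$ is the largest number of covariates entering one splitting surface. Depth and ambient dimension do not affect the exponent, and the covariate density may be arbitrary. We apply these results to 1) the average treatment effect, where the nonparametric bootstrap remains valid for all of these bases, and 2) the integral of the squared density, where the exact remainder has the stated order at every interior point of the model.
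\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of $O\sim P_0$ and want a confidence interval for a pathwise differentiable parameter $\psi_0$ with canonical gradient $D^*(P_0)$. A TMLE or one-step estimator satisfies
\[
\psi_n-\psi_0=P_nD^*(P_0)+R_n,
\]
where $P_n$ is the empirical measure and $Pf=\int f\,dP$. The remainder $R_n$ is driven by the squared errors of the nuisance estimators. Its size decides how far the normal approximation can be trusted at a given sample size.

HAL \citep{BvdL16,vdL17a} estimates a nuisance function of $d$ variables by minimizing an empirical risk over linear combinations of the indicators $x\mapsto I(x\geq u)$, with a bound on the sum of the absolute coefficients. That sum is the sectional variation norm $\|\cdot\|_v^*$. The model allows discontinuities and interactions of all orders, yet the squared error is of order $n^{-2/3}$, up to logarithms, for every $d$ \citep{BiL19,FGS21}. \citet{vdL17b} used HAL to construct bootstrap confidence intervals that take account of $R_n$. In the discussion of that article he asked whether the indicator basis is a special, and possibly unique, choice for this program of measuring complexity, bounding the model, computing an MLE and bootstrapping the TMLE.

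We answer this question for {\em semialgebraic bases}, meaning families of indicators described by finitely many polynomial inequalities in $x$ and finitely many parameters. Half-spaces, balls, ellipsoids, polytopes with a bounded number of faces, and the leaves of bounded-depth trees with polynomial splits are examples. There are three findings.
\begin{enumerate}
\item {\em The HAL rate characterizes the HAL basis} (Theorem \ref{thunique}). A basis whose minimax squared error beats $n^{-3/5}$ consists of connected pieces of boxes in finitely many fixed features. Its rate is then $n^{-2/3}$, so no exponent strictly between $3/5$ and $2/3$ occurs. Under location-scale invariance the features are the covariates themselves.
\item {\em The other rates form a discrete list} (Theorem \ref{thrates}). For tree bases whose splits are location-scale invariant, or are arbitrary linear combinations of given polynomial features, the exponent is $(r+1)/(2r+1)$ for an explicit integer $r\leq d$.
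\item {\em First-order inference does not single out HAL, but second-order accuracy does} (Theorems \ref{thate} and \ref{thdens}). Efficiency and bootstrap consistency hold for all these bases. For the integral of the squared density, the standardized remainder $n^{1/2}R_n$ is of order $n^{-1/6}$, up to logarithms, for HAL in any finite set of features. It is at least of order $n^{-1/10}$ for every basis outside the class in item 1.
\end{enumerate}

\subsection{Organization}
Section \ref{sectform} defines the bases and states the two main theorems. Section \ref{sectlower} proves a minimax lower bound for general convex models, and Section \ref{sectupper} proves a distribution-free entropy bound together with the resulting rate for the lasso and its bootstrap. Section \ref{sectproof} combines them to prove the main theorems. Section \ref{sectex} treats the two examples, and Section \ref{sectdisc} discusses what is left open. Three technical lemmas are proved in the Appendix.

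\subsection{Why there is a gap, and why depth is free}
Consider the surfaces across which the basis functions jump. If they form a one-parameter family, they are level sets of finitely many functions of $x$, and these functions are the features. If they form a family with two or more parameters, some point is crossed by surfaces whose normals turn continuously. Waves travelling in these different directions are nearly orthogonal, and each is cheap in $\ell_1$-norm. This places a large Euclidean ball inside the model and forces the rate $n^{-3/5}$. The gap arises because the number of parameters is an integer.

Depth is free for a different reason. We decompose a single split into simple pieces by an argument that is valid for every distribution. The next split can then be decomposed inside each piece, under the conditional distribution. Each level of the tree costs only a logarithmic factor.

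\subsection{Relation to literature on convex hulls and discrepancy}
Sharp exponents are known for particular bases. For orthants, see \citet{BGL07}, \citet{BiL19} and \citet{FGS21}. For single half-spaces under Lebesgue measure, the entropy of the $\ell_1$-ball is of order $\epsilon^{-2d/(d+1)}$ \citep{Mak96,SX24}. For a general basis, the standard tool is the bound for convex hulls of VC classes \citep[Section 2.6.3]{vdVW96}. Its exponent depends on the total number of parameters. For depth-$k$ oblique trees it gives the rate $n^{-(kd+1)/(2kd+1)}$, whereas we show that the correct rate is $n^{-(d+1)/(2d+1)}$. \citet{CvdL20} observed that bootstrap consistency for the TMLE extends to other uniform Donsker classes. We know of no earlier converse that recovers the form of a basis from its rate.

Several ideas are borrowed. Lower bounds from nearly orthogonal ridge functions are used by \citet{SX24}; we use curved waves, under a rank condition related to the rotational curvature of \citet{PS86}. The upper bound combines the packing argument of \citet{Dud78}, the chaining decomposition of \citet{Mat95}, the multilevel structures of range searching \citep{Ben80}, and Maurey's sampling argument \citep{Pis81}. In discrepancy theory, the contrast between logarithmic behavior for axis-parallel boxes and polynomial behavior for rotated or curved sets is classical \citep{BC87,Mat99}. Theorem \ref{thunique} shows that the statistical counterpart of this contrast exhausts the possibilities for semialgebraic bases.

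\section{General formulation of the problem and main results}\label{sectform}

\subsection{Bases, statistical model and minimax risk}
Let $\cX=(0,1)^d$. The abbreviation a.e.\ and the norm $\|\cdot\|_2$ refer to Lebesgue measure. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the basis and the model bounds, but not on $n\geq2$ or $\epsilon$. We suppress routine measurability qualifications for suprema.

{\bf Semialgebraic bases:}
A {\em semialgebraic basis} is a family $\cH=\{h_\theta:\theta\in\Theta\}$ of indicator functions on $\cX$ that contains the constant $1$, and for which $\Theta$ and $\{(\theta,x):h_\theta(x)=1\}$ are semialgebraic sets. Its $\ell_1$-ball is
\[
\cF=\Big\{\int h_\theta\,d\nu(\theta):\ \nu \mbox{ a signed measure of total variation at most }1\Big\}.
\]
For any probability measure $\mu$, the finite combinations are dense in $\cF$ in $L^2(\mu)$. For the orthant indicators, $\cF$ is the unit ball of $\|\cdot\|_v^*$. We call $\cH$ {\em location-scale invariant} if it is the restriction to $\cX$ of a family on $\R^d$ that is closed under
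\begin{equation}\label{locscale}
f(x)\mapsto f(a_1x_1+b_1,\ldots,a_dx_d+b_d),\qquad a_j>0,\ b_j\in\R .
\end{equation}

{\bf Tree bases:}
A {\em split family} is a semialgebraic set $\cS$ of polynomials of bounded degree, identified with their coefficient vectors. For $k\geq1$, the {\em tree basis} $\cH(\cS,k)$ consists of all products of at most $k$ factors $I(s>0)$ or $I(s\leq0)$ with $s\in\cS$. These are the leaves of trees of depth $k$.

{\bf The indicator basis of a feature map:}
A {\em box} is a product of intervals, which may be open, closed, half-open or single points. For a semialgebraic map $\Phi:\cX\to[0,1]^p$, let $\cH_\Phi$ consist of the indicators of the connected components of the sets $\Phi^{-1}(B)$, with $B$ a box. For $\Phi(x)=x$ these are the box indicators, which, up to null sets, generate a norm equivalent to $\|\cdot\|_v^*$.

{\bf Minimax risk:}
More generally, call $\cF$ a {\em ball} if it is a convex symmetric class of measurable functions on $\cX$, bounded by $1$, with $1\in\cF$. Fix $C\geq1$. In the model ${\cal M}$, the covariate $W$ has an arbitrary Lebesgue density on $\cX$, the outcome $Y$ is binary, and $Q_0(W)=E_0(Y\mid W)$ satisfies $Q_0\in C\cF$. The loss-based dissimilarity is $d_0(Q,Q_0)=P_0(Q-Q_0)^2$. The minimax risk is
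\[
\cR_n=\inf\Big\{t:\ \mbox{some estimator $Q_n$ has }\sup_{P_0\in{\cal M}}P_0^n\big(d_0(Q_n,Q_0)>t\big)\leq \tfrac14\Big\}.
\]

\subsection{Jump surfaces, rank and dimension}
{\bf Facts on semialgebraic sets:}
We use the following results from \citet{BCR98}. Sets defined from semialgebraic sets by quantifiers are semialgebraic, and they admit cylindrical decompositions into finitely many smooth cells. The members of a semialgebraic family have boundedly many connected components, and these again form a semialgebraic family. In particular $\cH_\Phi$ is a semialgebraic basis. We single out three further facts.
\begin{itemize}
\item[(S1)] The common zeros of two coprime polynomials on $\R^d$ have dimension at most $d-2$. Removing a closed semialgebraic set of such dimension from a connected open set leaves it connected.
\item[(S2)] If $g$ is irreducible, $g(x_0)=0$ and $\nabla g(x_0)\neq0$, then a polynomial that vanishes on $\{g=0\}$ near $x_0$ is divisible by $g$. This follows from (S1).
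\item[(S3)] On a fixed semialgebraic set of dimension at most $\rho$, any $j$ polynomials of bounded degree take at most $Kj^\rho$ sign patterns \citep{BPR96}. Hence semialgebraic families are VC classes.
\end{itemize}

\begin{definition}
A function $h$ {\em jumps across} a polynomial $g$ on an open Euclidean ball $U\subset\cX$ if $g$ has a zero in $U$, $\nabla g\neq0$ on $U$, and $h=I(g>0)$ on $U\setminus\{g=0\}$. The set $\Gamma$ of {\em jump surfaces} of $\cH$ consists of the irreducible polynomials $g$, with coefficient vector of length one, across which some $h\in\cH$ jumps on some $U$.
\end{definition}
By (S2), such a $g$ divides one of the nonzero polynomials that define $h$. So the degrees in $\Gamma$ are bounded, $\Gamma$ is semialgebraic, and $\dim\Gamma$ is well defined.

\begin{definition}\label{defrank}
The {\em rank} of a ball $\cF$ is the largest $r$ for which there are nonempty open sets $U\subset\cX$ and $V\subset\R^{r-1}$, an open interval $T$, and a smooth map $\gamma:U\times V\to T$ with the following properties.
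\begin{enumerate}
\item At some point, $\nabla_x\gamma,\nabla_x\partial_{v_1}\gamma,\ldots,\nabla_x\partial_{v_{r-1}}\gamma$ are linearly independent.
\item For some $K$ and all $(v,t)\in V\times T$, the function $I(\gamma(\cdot,v)>t)$ is a limit in $L^2(U)$ of elements of $K\cF$.
\end{enumerate}
The rank is zero if there is no such map.
\end{definition}
Thus the rank is at least $r$ if the normals of the available jump surfaces through a typical point fill an $r$-dimensional cone.

\begin{definition}\label{defdim}
For a split family $\cS$, let $\rho(\cS)$ be the least integer $\rho\geq1$ such that $\cS$ is a finite union of semialgebraic subfamilies, each of one of two kinds:
\begin{itemize}
\item[(A)] its nonzero members, normalized to length one, form a set of dimension at most $\rho$;
\item[(B)] its members are affine functions of one polynomial map $\phi:\R^d\to\R^p$ whose Jacobian has rank at most $\rho$.
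\end{itemize}
\end{definition}
Taking for $\phi$ the vector of all monomials of bounded degree shows that $\rho(\cS)\leq d$.

\subsection{The uniqueness theorem and the list of rates}

\begin{theorem}\label{thunique}
For a semialgebraic basis $\cH$, the following are equivalent.
\begin{itemize}
\item[(a)] $\liminf_n n^{3/5}\cR_n=0$.
\item[(b)] $\cR_n\leq Kn^{-2/3}\log^Kn$.
\item[(c)] $\dim\Gamma\leq1$.
\item[(d)] There are a semialgebraic map $\Phi:\cX\to[0,1]^p$ and a constant $K$ such that every $h\in\cH$ is a.e.\ a sum of at most $K$ elements of $\cH_\Phi$.
\end{itemize}
{\bf Tree bases:} If these conditions hold for a tree basis, then $\Phi$ can be chosen so that every $h\in\cH$ equals $F\circ\Phi$ a.e.\ for some $F$ with $\|F\|_v^*\leq K$.
\newline
{\bf Invariant bases:} If they hold for a location-scale invariant basis, then every $h\in\cH$ is a.e.\ equal to a function with sectional variation norm at most $K$.
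\newline
{\bf No basis improves on HAL:} If $\Gamma$ is infinite, then $\cR_n\geq cn^{-2/3}$. If $\Gamma$ is finite, then $\cH$ spans a finite-dimensional space, up to null sets.
\end{theorem}

\begin{theorem}\label{thrates}
Let $\cH=\cH(\cS,k)$ be a tree basis with $\Gamma$ infinite. Let $r$ be the rank of its ball and let $\rho=\min\{\rho(\cS),\rho(\Gamma)\}$. Then $1\leq r\leq\rho\leq d$ and
\begin{equation}\label{twosided}
c\,n^{-(r+1)/(2r+1)}\leq\cR_n\leq K\,n^{-(\rho+1)/(2\rho+1)}\log^Kn .
\end{equation}
We have $r=\rho$ in each of the following cases.
\begin{itemize}
\item[(i)] $\cH$ is location-scale invariant. Then $r$ is the largest number of variables that occur in one element of $\Gamma$.
\item[(ii)] $\cS$ is the union, over finitely many polynomial maps $\phi$, of all affine functions of $\phi$. Then $r$ is the largest rank of their Jacobians.
\item[(iii)] $r=1$ or $r=d$.
\end{itemize}
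\end{theorem}

For example, trees that split along any finite list of directions have exponent $2/3$. Trees that split on linear combinations of any two covariates have exponent $3/5$, for all $k$ and $d\geq2$. Unrestricted linear or quadratic splits give $(d+1)/(2d+1)$. In the plane the classification needs no tree structure or invariance.

\begin{corollary}\label{corplane}
If $d=2$, every semialgebraic basis with $\Gamma$ infinite has $\cR_n$ of order $n^{-2/3}$ or $n^{-3/5}$, up to logarithms, according as $\dim\Gamma=1$ or $\dim\Gamma\geq2$.
\end{corollary}

\section{The minimax lower bound in terms of the rank}\label{sectlower}

Nothing in this section requires semialgebraic structure. The following lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{lemball}
Let $\cF$ be a ball of rank $r\geq1$. For every $N\geq1$ there is a space $\cV$ of functions on $\cX$, of dimension $N$ in $L^2$, such that
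\[
f\in\cV,\quad \|f\|_2\leq cN^{-(r+1)/(2r)}\quad\Longrightarrow\quad f\in\cF .
\]
\end{lemma}

\begin{theorem}\label{thlower}
If $\cF$ is a ball of rank $r\geq1$, then $\cR_n\geq cn^{-(r+1)/(2r+1)}$. This holds even if $W$ is known to be uniformly distributed.
\end{theorem}
{\bf Proof:}
By Lemma \ref{lemball}, $\cF/4$ contains an $N$-dimensional $L^2$-ball of radius $\epsilon_N=cN^{-(r+1)/(2r)}$. Comparing volumes, this ball contains $2^N$ functions $f_i$ at mutual distance at least $\epsilon_N/2$. The regressions $Q_i=1/2+f_i$ belong to $\cF$ and take values in $[1/4,3/4]$. With $W$ uniform, the Kullback--Leibler divergence between any two of the corresponding samples is at most $(16/3)n(2\epsilon_N)^2$. Take $N=\lceil Kn^{r/(2r+1)}\rceil$ with $K$ so large that $N\geq4$ and this divergence is at most $(N\log2)/4$. By Fano's inequality, every estimator has $\|Q_n-Q_i\|_2\geq\epsilon_N/4$ with probability at least $1/2$ under some $Q_i$. Finally, $\epsilon_N^2\asymp n^{-(r+1)/(2r+1)}$. $\Box$

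\begin{corollary}\label{corjump}
Let $\cF$ be a ball, and let $f$ be a function on $\R^d$ all of whose transforms (\ref{locscale}), restricted to $\cX$, lie in $\cF$. Suppose that, as $\epsilon\downarrow0$,
\[
f(x_0+\epsilon x)\to\alpha+\beta I(w\cdot x>0)\quad\mbox{for a.e.\ }x,
\]
where $\beta\neq0$ and $w$ has $m\geq1$ nonzero coordinates. Then $\cF$ has rank at least $m$.
\end{corollary}
{\bf Proof:}
Say $w_1,\ldots,w_m\neq0$. By bounded convergence, every function
\[
\alpha+\beta I\Big(\sum_jw_j(a_jx_j+b_j)>0\Big),\qquad a_j>0,\ b_j\in\R,
\]
is an $L^2$-limit of elements of $\cF$. Since $1\in\cF$, Definition \ref{defrank} is satisfied by $\gamma(x,v)=w_1x_1+\sum_{i<m}v_iw_{i+1}x_{i+1}$, with $V=(0,\infty)^{m-1}$ and $T=\R$. $\Box$

\paragraph{Remark regarding other complexity measures:}
Corollary \ref{corjump} applies to the unit ball of any norm that dominates the supremum norm, gives the constant $1$ norm one, and is invariant under (\ref{locscale}). The norm need not come from a basis. If its minimax risk beats $n^{-3/5}$, then every jump of every function of finite norm is parallel to a coordinate hyperplane.

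\section{The entropy bound and the rate of the lasso}\label{sectupper}

\subsection{Uniform entropy of the $\ell_1$-ball}
Throughout this section, either $\cH=\cH(\cS,k)$ and $\rho=\rho(\cS)$, or $\cH=\cH_\Phi$ and $\rho=1$. Put $q=\rho/(\rho+1)$. For $0<\epsilon\leq1$, we write $\ell$ for a factor of the form $K\log^K(2/\epsilon)$. The next lemma is proved in Appendix \ref{appB}.

\begin{lemma}\label{lemwidth}
Let $\mu_m$ be the empirical measure of $m\leq K\epsilon^{-5}$ points of $\cX$. There is a subspace $\cV\subset L^2(\mu_m)$ with
\[
\dim\cV\leq\ell\,\epsilon^{-2q},\qquad \sup_{h\in\cH}\mathrm{dist}(h,\cV)^2\leq\ell\,\epsilon^{2-2q}.
\]
\end{lemma}

\begin{theorem}\label{thentropy}
With the supremum taken over all probability measures on $\cX$, the covering numbers of $\cF$ satisfy
\begin{equation}\label{entropy}
\sup_\mu\log N(\epsilon,\cF,L^2(\mu))\leq K\epsilon^{-2\rho/(\rho+1)}\log^K(2/\epsilon).
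\end{equation}
\end{theorem}
{\bf Proof:}
Fix $\mu$. The products $hh'$ of two basis functions form a VC class. So there is an empirical measure $\mu_m$ with $2\leq m\leq K\epsilon^{-5}$ and $|(\mu_m-\mu)hh'|\leq\epsilon^2$ for all $h,h'\in\cH$. Then $|(\mu_m-\mu)(f-f')^2|\leq4\epsilon^2$ for all $f,f'\in\cF$. Functions more than $5\epsilon$ apart in $L^2(\mu)$ are thus more than $4\epsilon$ apart in $L^2(\mu_m)$, and it suffices to cover $\cF$ by sets of radius $2\epsilon$ in $L^2(\mu_m)$.

Let $\Pi$ be the orthogonal projection on the space $\cV$ of Lemma \ref{lemwidth}, and let $\eta=\sup_h\|h-\Pi h\|_{L^2(\mu_m)}$. The projections $\Pi f$ lie in the unit ball of $\cV$, which has an $\epsilon$-net of size $(3/\epsilon)^{\dim\cV}$. On the $m$ points, $\cH$ has at most $m^K$ distinct restrictions. So $f-\Pi f$ is a convex combination of at most $2m^K$ vectors $\pm(h-\Pi h)$. Sampling $j=\lfloor\eta^2/\epsilon^2\rfloor+1$ of them from this convex combination shows that $f-\Pi f$ is within $\eta/\sqrt j\leq\epsilon$ of an average of $j$ such vectors. The logarithm of the covering number is therefore at most $\dim\cV\,\log(3/\epsilon)+j\log(2m^K)\leq\ell\,\epsilon^{-2q}$. $\Box$

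\subsection{The lasso and its nonparametric bootstrap}
Let $a_n=n^{-(\rho+1)/(2\rho+1)}\log^Kn$, with $K$ large enough. The following standard consequence of (\ref{entropy}) is proved in Appendix \ref{appC}.

\begin{lemma}\label{lemloc}
Let $\cG$ be a uniformly bounded class that satisfies the bound (\ref{entropy}), and let $\eta>0$. Then, simultaneously for all $g\in\cG$,
\[
|(P_n-P)g|\leq\eta Pg^2+O_P(a_n).
\]
The $O_P$ term is uniform in $P$ and depends on $\cG$ only through these two bounds.
\end{lemma}
The lemma applies to any bounded class obtained from finitely many copies of $C\cF$ by a pointwise Lipschitz operation.

Let $(W,\Delta,Y)\sim P$ with $\Delta\in\{0,1\}$ and $Y\in[0,1]$, and put $\|f\|_P^2=P\Delta f^2$. Ordinary regression is the case $\Delta=1$. Consider the loss $L(f)=\Delta(Y-f(W))^2$. Let $f_n$ and $f_n^{\#}$ minimize $P_nL(f)$ and $P_n^{\#}L(f)$ over $C\cF$, where $P_n^{\#}$ is the empirical measure of $n$ draws from $P_n$. Let $f_P$ minimize $PL(f)$ over the $L^2(P)$-closure of $C\cF$. Statements about bootstrap quantities refer to the joint law of the sample and the resample.

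\begin{theorem}\label{thlasso}
Uniformly over all $P$, both $\|f_n-f_P\|_P^2$ and $\|f_n^{\#}-f_P\|_P^2$ are $O_P(a_n)$.
\end{theorem}
{\bf Proof:}
Put $g_f=L(f)-L(f_P)$. Convexity of the model gives $Pg_f\geq\|f-f_P\|_P^2$, and boundedness gives $Pg_f^2\leq K\|f-f_P\|_P^2$. Also $P_ng_{f_n}\leq0$ almost surely, since $f_P$ is an almost sure limit of elements of $C\cF$. By Lemma \ref{lemloc},
\[
\|f_n-f_P\|_P^2\leq(P-P_n)g_{f_n}\leq\tfrac12\|f_n-f_P\|_P^2+O_P(a_n),
\]
which is the first claim. Being uniform, it can be applied conditionally with $P_n$ in place of $P$, and gives $\|f_n^{\#}-f_n\|_{P_n}^2=O_P(a_n)$. Lemma \ref{lemloc} for the functions $\Delta(f-f')^2$ gives $\|f_n^{\#}-f_n\|_P^2\leq2\|f_n^{\#}-f_n\|_{P_n}^2+O_P(a_n)$. $\Box$

\section{Proof of uniqueness and of the list of rates}\label{sectproof}

\subsection{The jump surfaces determine the basis functions}

\begin{lemma}\label{lemstructure}
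For each $h$ in a semialgebraic basis there are $g_1,\ldots,g_j\in\Gamma$, with $j\leq K$, such that $h$ is a.e.\ constant on each connected component of $\cX\setminus\{g_1\cdots g_j=0\}$. For a tree basis they can be chosen so that $h$ is a.e.\ a function of the signs of $g_1,\ldots,g_j$.
\end{lemma}
{\bf Proof:}
Consider the normalized irreducible factors of the nonzero polynomials in $x$ that define $h$, taken up to sign. There are at most $K$ of them, and $h$ is locally constant off their zero sets. Let $\Sigma$ be the set where two factors vanish, or where one vanishes together with its gradient. By (S1), $\dim\Sigma\leq d-2$.

Near a zero of a factor $g$ outside $\Sigma$, the function $h$ is constant on each side of $\{g=0\}$. If the two values differ, then $g$ or $-g$ belongs to $\Gamma$. Let $g_1,\ldots,g_j$ be the elements of $\Gamma$ that arise in this way. Off their zero sets and off $\Sigma$, the function $h$ is a.e.\ equal to a locally constant function. The first claim follows from (S1).

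For a tree basis it suffices to treat $I(s>0)$ with $s\in\cS$ nonzero. Irreducible factors of $s$ that have even multiplicity, or that do not change sign on $\cX$, contribute an a.e.\ constant sign. The zero set of any other factor $g$ disconnects $\cX$, so it contains a point outside $\Sigma$. There the basis function $I(s>0)$ jumps across $g$ or $-g$. $\Box$

\subsection{Two-parameter families have rank at least two}

\begin{lemma}\label{lemtwo}
If $\dim\Gamma\geq2$, then $\cF$ has rank at least $2$. If $\dim\Gamma\geq1$, it has rank at least $1$.
\end{lemma}
{\bf Proof:}
For a Euclidean ball $U$ with rational center and radius, and an integer $e$, let $\Gamma_{U,e}$ be the set of $g\in\Gamma$ of degree $e$ across which some $h\in\cH$ jumps on $U$. These countably many semialgebraic sets cover $\Gamma$, so one of them has the dimension of $\Gamma$.

Suppose that $\dim\Gamma\geq2$. Then there is a smooth immersion $(t,v)\mapsto g_{t,v}\in\Gamma_{U,e}$ defined near the origin of $\R^2$. At the origin write
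\[
g=g_{0,0},\qquad a=\partial_tg_{t,v},\qquad b=\partial_vg_{t,v},\qquad Z=U\cap\{g=0\}.
\]
The polynomials $a$ and $b$ are linearly independent and have degree at most $e$. Their coefficient vectors are orthogonal to that of $g$, because every $g_{t,v}$ has length one. Hence no nontrivial linear combination of $a$ and $b$ is divisible by $g$. By (S2), no such combination vanishes on a nonempty open part of $Z$. So there is an $x_0\in Z$ at which $a\neq0$ and $b/a$ has a nonzero derivative along $Z$.

By the implicit function theorem, near $(x_0,0,0)$ the equation $g_{t,v}(x)=0$ is equivalent to $t=\gamma(x,v)$ for a smooth $\gamma$. In that neighborhood, $I(\gamma(\cdot,v)>t)$ agrees a.e.\ with $I(g_{t,v}>0)$ or with one minus it, and thus with an element of $2\cF$. For $x\in Z$ near $x_0$,
\[
\nabla_x\gamma(x,0)=-\nabla g(x)/a(x),\qquad \partial_v\gamma(x,0)=-b(x)/a(x).
\]
So at $(x_0,0)$ the vector $\nabla_x\gamma$ is nonzero and normal to $Z$, while $\nabla_x\partial_v\gamma$ has a nonzero component along $Z$. The two are independent, and the rank is at least $2$. The same argument without the variable $v$ proves the second claim. $\Box$

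\subsection{One-parameter families are given by features}

\begin{lemma}\label{lemone}
If $\dim\Gamma\leq1$, there is a semialgebraic map $\Phi:\cX\to[0,1]^p$ with the following property. For $g_1,\ldots,g_j\in\Gamma$, each set obtained by prescribing their signs is a disjoint union of sets $\Phi^{-1}(B)$, with $B$ a box, whose number is bounded in terms of $j$.
\end{lemma}
{\bf Proof:}
The set $\Gamma$ is a finite union of images of semialgebraic maps $u\mapsto g_u$, $u\in(0,1)$, where constant maps are allowed. For each map take a cylindrical decomposition of $\cX\times(0,1)$ adapted to the sign of $g_u(x)$. It consists of a finite partition of $\cX$ into cells $E$ and, on each cell, finitely many semialgebraic functions $\xi_{E,i}:E\to(0,1)$. The sign of $g_u(x)$ depends only on the cell containing $x$ and on the signs of $\xi_{E,i}(x)-u$.

Let $\Phi$ list all the functions $I_E$ and $\xi_{E,i}I_E$, for all the maps. Given $g_1,\ldots,g_j$ with parameters $u_1,\ldots,u_j$, divide each axis of $\R^p$ into the points $u_1,\ldots,u_j$ and the complementary open intervals. This gives at most $(2j+1)^p$ boxes, and all the signs are constant on the preimage of each. $\Box$

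\subsection{Completion of the proofs}

{\bf Proof of Theorem \ref{thunique}:}
Clearly (b) implies (a). If (c) fails, Lemma \ref{lemtwo} and Theorem \ref{thlower} give $\cR_n\geq cn^{-3/5}$, so (a) implies (c).

Assume (c), fix $h\in\cH$, and take $g_1,\ldots,g_j$ from Lemma \ref{lemstructure}. By Lemma \ref{lemone}, $\cX\setminus\{g_1\cdots g_j=0\}$ is a disjoint union of at most $K$ sets $\Phi^{-1}(B)$. Each has at most $K$ connected components, and $h$ is a.e.\ constant on each component. This proves (d).

Assume (d). Since $W$ has a density, $Q_0$ lies in the $L^2(P_0)$-closure of $KC$ times the $\ell_1$-ball of $\cH_\Phi$. Theorem \ref{thlasso} for that basis gives (b).

For a tree basis, the second part of Lemma \ref{lemstructure} shows that $h$ is a.e.\ a sum of at most $K$ functions $I_B\circ\Phi$. Each is a product of differences of indicators $I(\Phi_i\geq u)$ and $I(\Phi_i>u)$. These two indicators agree a.e., except for the finitely many pairs $(i,u)$ for which $\{\Phi_i=u\}$ has an interior point. Append the exceptional indicators $I(\Phi_i>u)$ to $\Phi$ as further features. Then $h$ is a.e.\ a signed sum of at most $K$ orthant indicators in $\Phi$, as claimed.

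Now let $\cH$ be location-scale invariant, and let $g\in\Gamma$ involve $m$ variables. None of the $m$ nonzero partial derivatives of $g$ is divisible by $g$, and so neither is their product. By (S2), some $h$ jumps across $g$ at a point where all $m$ derivatives are nonzero. Corollary \ref{corjump} gives
\begin{equation}\label{rankm}
\mbox{rank of }\cF\ \geq\ m .
\end{equation}
Under (a), Theorem \ref{thlower} forces $m=1$. An irreducible polynomial in one variable with a real zero is linear. So all jump surfaces are hyperplanes $x_i=u$, and by Lemma \ref{lemstructure} each $h$ is a.e.\ a sum of at most $K$ indicators of half-open boxes.

Finally, if $\Gamma$ is infinite then $\dim\Gamma\geq1$, and Lemma \ref{lemtwo} and Theorem \ref{thlower} apply. If $\Gamma$ is finite, Lemma \ref{lemstructure} shows that all $h$ are a.e.\ constant on the cells of one finite partition. $\Box$

\medskip\noindent
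{\bf Proof of Theorem \ref{thrates}:}
Lemma \ref{lemtwo} gives $r\geq1$, and the lower bound is Theorem \ref{thlower}. Theorem \ref{thlasso} gives the upper bound with $\rho(\cS)$. By Lemma \ref{lemstructure}, each $h$ is a.e.\ a sum of at most $K$ elements of a tree basis $\cH(\Gamma,K)$, so the upper bound also holds with $\rho(\Gamma)$. This proves (\ref{twosided}), which implies $r\leq\rho$.

In case (i), let $m$ be the largest number of variables in an element of $\Gamma$. Then $r\geq m$ by (\ref{rankm}). Also, $\Gamma$ is a finite union of families of kind (B), with $\phi$ the vector of monomials in a fixed set of $m$ variables. Hence $\rho\leq m$.

In case (ii), let $m$ be the largest rank of the Jacobians, so that $\rho\leq m$. Choose components $\phi_1,\ldots,\phi_m$ of one of the maps whose gradients are independent at a point of $\cX$. Then $\gamma=\phi_1+\sum_{i<m}v_i\phi_{i+1}$ shows that $r\geq m$.

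In case (iii), $r=d$ forces $\rho=d$. If $r=1$, then $\dim\Gamma\leq1$ by Lemma \ref{lemtwo}, so $\rho(\Gamma)=1$. $\Box$

\medskip\noindent
{\bf Proof of Corollary \ref{corplane}:}
Each element of a semialgebraic basis is a sum of at most $K$ elements of the tree basis formed from its defining polynomials and their negatives. That basis has $\rho\leq d=2$, so $\cR_n\leq Kn^{-3/5}\log^Kn$. Theorem \ref{thunique} supplies the rest. $\Box$

\section{Examples}\label{sectex}
We return to the two parameters studied by \citet{vdL17b}. Let $\cH$ be a semialgebraic basis whose ball satisfies (\ref{entropy}) with index $\rho$. By the inclusion used for Corollary \ref{corplane}, $\rho=d$ is always admissible. The proof of Theorem \ref{thlasso} used only (\ref{entropy}), so that theorem applies.

\subsection{The average treatment effect}
{\bf Statistical model and target parameter:}
Let $O=(W,A,Y)$ with $A$ and $Y$ binary. Assume that $\bar Q_0(a,\cdot)=E_0(Y\mid A=a,W=\cdot)$ and $G_0=P_0(A=1\mid W=\cdot)$ belong to $C\cF$, and that $\delta\leq G_0\leq1-\delta$. The target is $\psi_0=E_0\{\bar Q_0(1,W)-\bar Q_0(0,W)\}$. With $H_G(A,W)=A/G(W)-(1-A)/(1-G(W))$, put
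\[
M(\bar Q,G)=\bar Q(1,W)-\bar Q(0,W)+H_G(A,W)\{Y-\bar Q(A,W)\}.
\]
The nonparametric canonical gradient is $D^*(P_0)=M(\bar Q_0,G_0)-\psi_0$.

{\bf Estimators:}
Fit $\bar Q_n(a,\cdot)$ by the lasso with $\Delta=I(A=a)$. Fit $G_n$ by the lasso and truncate it to $[\delta,1-\delta]$. The one-step estimator is $\psi_n^1=P_nM(\bar Q_n,G_n)$. The TMLE $\psi_n^*$ substitutes $\bar Q_n+\epsilon_nH_{G_n}$ and the empirical law of $W$ in the target, with $\epsilon_n$ fitted by least squares.

\begin{theorem}\label{thate}
Let $\psi_n$ be $\psi_n^1$ or $\psi_n^*$, and let $\psi_n^{\#}$ be the same estimator computed from the bootstrap sample. Then
\[
\psi_n-\psi_0=P_nD^*(P_0)+O_P(a_n),\qquad
\psi_n^{\#}-\psi_n=(P_n^{\#}-P_n)D^*(P_0)+O_P(a_n).
\]
Since $a_n=o(n^{-1/2})$, the estimator attains the nonparametric efficiency bound and its nonparametric bootstrap is consistent.
\end{theorem}
{\bf Proof:}
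Let $g_n=M(\bar Q_n,G_n)-M(\bar Q_0,G_0)$, and define $g_n^{\#}$ likewise. The map $M$ is pointwise Lipschitz. The mean $P_0g_n$ is an integral of products of an error in $\bar Q$ and an error in $G$ against bounded weights. So Theorem \ref{thlasso} and positivity show that $P_0g_n^2$ and $P_0g_n$ are $O_P(a_n)$, and the same holds for $g_n^{\#}$. Lemma \ref{lemloc} then shows that $P_ng_n$, $P_ng_n^{\#}$ and $P_n(g_n^{\#})^2$ are $O_P(a_n)$. Applied under $P_n$, it gives $P_n^{\#}g_n^{\#}=O_P(a_n)$. The claims for the one-step estimator follow from
\[
\psi_n^1-\psi_0=P_nD^*(P_0)+P_ng_n,\qquad \psi_n^{1\#}-\psi_0=P_n^{\#}D^*(P_0)+P_n^{\#}g_n^{\#}.
\]
For the TMLE, write $H_n=H_{G_n}$. Then
\[
\psi_n^*-\psi_n^1=\frac{P_nH_n(Y-\bar Q_n)}{P_nH_n^2}\;P_n\{H_n(1,W)-H_n(0,W)-H_n^2\}.
\]
The denominator is at least one. The other two factors are empirical means of Lipschitz functions of $(\bar Q_n,G_n)$ that have mean zero at $(\bar Q_0,G_0)$. Each is therefore $O_P(a_n^{1/2})$, and the same is true in the bootstrap sample. $\Box$

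\subsection{The integral of the squared density}
{\bf Statistical model and target parameter:}
Let $O$ have a density $p_0\in C\cF$ on $\cX$. The target is $\psi_0=\int p_0^2$, and $D^*(P_0)=2(p_0-\psi_0)$.

{\bf Estimator:}
With the loss $\int p^2-2p(O)$, the one-step estimator at the empirical risk minimizer equals minus the minimal empirical risk. We therefore define
\[
\psi_n^1=\sup\Big\{2P_np-\int p^2:\ p\in C\cF\mbox{ a density}\Big\}.
\]
Let $R_n=\psi_n^1-\psi_0-P_nD^*(P_0)$ be its exact remainder. The next result shows that the slower rates are not confined to least favorable distributions.

\begin{theorem}\label{thdens}
Let $\cF$ have rank $r\geq1$. Suppose that $\inf p_0>0$ and $p_0\in C_0\cF$ for some $C_0<C$. Then $R_n=O_P(a_n)$, and for a constant $c>0$ depending on $p_0$,
\[
P\big(R_n\geq c\,n^{-(r+1)/(2r+1)}\big)\to1 .
\]
\end{theorem}
{\bf Proof:}
Writing $p=p_0+f$ gives
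\[
R_n=\sup_f\{2(P_n-P_0)f-\|f\|_2^2\},
\]
where $p_0+f$ ranges over the densities in $C\cF$. Since $P_0f^2\leq C\|f\|_2^2$, Lemma \ref{lemloc} gives the upper bound.

Let $c_0=\min(C-C_0,\inf p_0)$ and $N=\lceil n^{r/(2r+1)}\rceil$. Apply Lemma \ref{lemball} in dimension $N+1$ and restrict to functions with integral zero. We obtain an orthonormal system $e=(e_1,\ldots,e_N)$ such that $b\cdot e\in c_0\cF$ whenever $|b|\leq\epsilon_N$, where $\epsilon_N^2\asymp N/n$. All these functions $b\cdot e$ are admissible in the supremum. Their boundedness also gives $|e(x)|\leq c_0/\epsilon_N$ for all $x$.

Let $\Omega$ be the covariance matrix of $e(O)$. Because $\int e=0$, its eigenvalues lie in $[\inf p_0,C]$. The statistic $T_n=|(P_n-P_0)e|^2$ has mean $\mathrm{tr}\,\Omega/n\asymp N/n$, and
\[
\mathrm{Var}\,T_n\leq\frac{2\,\mathrm{tr}\,\Omega^2}{n^2}+\frac{P_0|e-P_0e|^4}{n^3}
\leq\frac{KN}{n^2}+\frac{KN}{\epsilon_N^2n^3}\leq\frac{KN}{n^2}.
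\]
So $T_n\geq cN/n$ with probability tending to one. Take $b$ in the direction of $(P_n-P_0)e$, with length $\min(T_n^{1/2},\epsilon_N)$. Then $R_n\geq2|b|T_n^{1/2}-|b|^2\geq|b|^2\geq cN/n$. $\Box$

\medskip
If $p_0$ is not constant and $r=\rho$, the center of the Wald interval is thus displaced upward by $n^{-1/(4r+2)}$ standard errors, up to logarithms. This is $n^{-1/6}$ for HAL. It is at least of order $n^{-1/10}$ for every basis that violates the conditions of Theorem \ref{thunique}.

\section{Discussion}\label{sectdisc}
Any semialgebraic basis can be used to bound the model, define an MLE and bootstrap the resulting TMLE. What distinguishes the indicator basis is the size of the remainder. Among these bases it is, up to the choice of finitely many features, the only infinite-dimensional one that attains $n^{-2/3}$, and none does better. In practical terms, adding finitely many engineered features or deepening the trees leaves the exponent unchanged. Allowing even one split to rotate continuously changes it. The constants and the powers of the logarithm do grow with the depth and the number of features, and we have not tried to optimize them. Our results also treat the bound $C$ as fixed. A cross-validated bound may do better at particular distributions.

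Three questions remain open. First, we have not determined the exponent when $r<\rho$. For translates of a circular cone in $\R^3$, our arguments give $n^{-3/5}$ from below and $n^{-4/7}$ from above. This does not affect Theorem \ref{thunique}. Second, for bases that are neither trees nor location-scale invariant, we do not know whether the connected components in condition (d) can be replaced by whole boxes after adding features. Third, the lower bound covers all smooth families of surfaces, but the passage from rank one to finitely many features uses the semialgebraic assumption. Bases of continuous functions, such as higher-order splines, are outside the uniqueness statement and can have faster rates.

\appendix
\section*{Appendix.}

\section{A Euclidean ball inside the model: Proof of Lemma \ref{lemball}}\label{appA}
Take $\gamma$ from Definition \ref{defrank}, and let $(x_0,v_0)$ be a point where the $r$ gradients are independent. Shrink $U$ and $V$ to small Euclidean balls around $x_0$ and $v_0$. We may then assume that each derivative of $\gamma$ is bounded, and that $\gamma$ takes values in the interior of an interval $[t_-,t_+]\subset T$ of length at most one. Fix a smooth function $0\leq\chi\leq1$ with compact support in $U$ and $\int\chi>0$.

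Let $L$ be a large fixed integer. For large $\lambda$, consider the functions
\[
e_{\omega,v}(x)=\cos(\omega\gamma(x,v)),\qquad \omega\in[\lambda,2\lambda]\cap L\Z,\quad v\in V\cap(L/\lambda)\Z^{r-1}.
\]
Their number is of order $\lambda^r$.

{\bf Near orthogonality:}
For two distinct indices put $z=(\omega-\omega',\,\omega'(v-v'))\in\R^r$. The difference of the phases is
\[
\omega\gamma(x,v)-\omega'\gamma(x,v')
=z_0\gamma(x,v)+\sum_{i=1}^{r-1}z_i\int_0^1\partial_{v_i}\gamma(x,v'+u(v-v'))\,du .
\]
If $U$ and $V$ are small enough, the gradients of the $r$ functions multiplying $z_0,\ldots,z_{r-1}$ are uniformly close to the independent vectors at $(x_0,v_0)$. So this phase has gradient of length at least $c|z|$ on $U$, and its derivatives up to order $r+2$ are at most $K|z|$. Integrating by parts $r+1$ times gives
\[
\Big|\int\chi\cos\{\omega\gamma(x,v)-\omega'\gamma(x,v')\}\,dx\Big|\leq K|z|^{-r-1},
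\]
with $K$ independent of $L$ and $\lambda$. If the two indices differ by $m\in\Z^r\setminus\{0\}$ grid steps, then $|z|\geq L|m|$. For a fixed first index, these bounds therefore sum to at most $KL^{-r-1}$.

The sum of any two phases, equal or not, has gradient of length at least $c\lambda$. Its integral is $O(\lambda^{-r-1})$ by the same argument, and these terms contribute $O(1/\lambda)$ to each row of the Gram matrix. For $L$ and $\lambda$ large, the Gram matrix of the $e_{\omega,v}$ in $L^2(\chi\,dx)$ is thus diagonally dominant, with smallest eigenvalue at least $\frac14\int\chi$. Hence, for every coefficient vector $a$,
\begin{equation}\label{gram}
\Big\|\sum_{\omega,v}a_{\omega,v}e_{\omega,v}\Big\|_{L^2(U)}\geq c|a| .
\end{equation}

{\bf Cost in $\ell_1$-norm:}
Take a grid $t_-=t_0<t_1<\cdots<t_J=t_+$, and choose $h_{v,i}\in K\cF$ close in $L^2(U)$ to $I(\gamma(\cdot,v)>t_i)$. For $i=0$ this indicator is identically one on $U$. Define
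\[
f_{\omega,v}=\cos(\omega t_0)h_{v,0}+\sum_{i=1}^J\{\cos(\omega t_i)-\cos(\omega t_{i-1})\}h_{v,i}.
\]
For fixed $\lambda$, a fine grid and close approximations make each $f_{\omega,v}$ arbitrarily close to $e_{\omega,v}$ in $L^2(U)$. By (\ref{gram}), we can arrange that $f_a=\sum a_{\omega,v}f_{\omega,v}$ satisfies $\|f_a\|_2\geq c|a|$ for all $a$.

Let $\varphi_v(t)=\sum_\omega a_{\omega,v}\cos(\omega t)$ and $a_v=(a_{\omega,v})_\omega$. The absolute coefficients of the $h_{v,i}$ in $f_a$ sum to at most
\[
\sum_v\Big\{|\varphi_v(t_0)|+\int_{t_-}^{t_+}|\varphi_v'|\Big\}\leq K\lambda\sum_v|a_v|\leq K\lambda^{(r+1)/2}|a| .
\]
The first inequality uses Cauchy--Schwarz and the orthogonality of the functions $\sin(\omega t)$ over a period. The second uses that there are $O(\lambda^{r-1})$ values of $v$. So $f_a\in\cF$ whenever $\|f_a\|_2\leq c\lambda^{-(r+1)/2}$. Take $\lambda$ to be a large multiple of $N^{1/r}$, and let $\cV$ be any $N$-dimensional subspace of $\{f_a\}$. $\Box$

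\section{Low-dimensional approximation of the basis: Proof of Lemma \ref{lemwidth}}\label{appB}

\subsection{Tree bases}
Let $X$ and $\Theta$ be finite sets with at most $n_0\geq2$ elements each, and put $L=\lfloor\log_2n_0\rfloor+1$. A {\em rectangle} is a set $A\times B\subset X\times\Theta$, and its {\em area} is $|A||B|/(|X||\Theta|)$. A {\em layer} is a sum $\sum_i\pm I_{A_i\times B_i}$ over pairwise disjoint rectangles. Its {\em cost} is the sum of the $q$-th powers of their areas.

Call a $0$--$1$ matrix on $X\times\Theta$ {\em simple} if, for a fixed constant $K_0$, one of the following holds for all $j$: its columns show at most $K_0j^\rho$ patterns on any $j$ rows, or its rows show at most $K_0j^\rho$ patterns on any $j$ columns.

{\bf One split:}
We claim that the restriction of a simple matrix $S$ to a rectangle of area $\alpha$ is a sum of $L+1$ layers inside that rectangle, each of cost at most $KL\alpha^q$.

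Submatrices of simple matrices are simple, and costs scale by $\alpha^q$. So we may take the rectangle to be $X\times\Theta$. The claim is symmetric in rows and columns, so assume the first pattern bound.

Measure the distance between two columns by the proportion of rows in which they differ. For $0\leq i\leq L$, let $\Theta_i$ be a maximal set of columns at mutual distance greater than $2^{-i}$. Sample $\lceil2^{i+1}\log n_0\rceil$ rows uniformly. A given pair in $\Theta_i$ agrees on all of them with probability at most $n_0^{-2}$, so some sample distinguishes all pairs. Hence $|\Theta_i|\leq K(L2^i)^\rho$.

The set $\Theta_0$ has one element. Since $2^{-L}<1/n_0$, each column $\theta$ is identical to a column $\pi_L\theta\in\Theta_L$. Assign to each element of $\Theta_i$ a parent in $\Theta_{i-1}$ within distance $2^{1-i}$, and let $\pi_{i-1}\theta$ be the parent of $\pi_i\theta$. Then
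\[
S(x,\theta)=S(x,\pi_0\theta)+\sum_{i=1}^L\{S(x,\pi_i\theta)-S(x,\pi_{i-1}\theta)\}.
\]
The first term is one rectangle. Grouping columns by the value of $\pi_i\theta$ shows that the $i$-th difference is a layer with at most $2|\Theta_i|$ rectangles and total area at most $2^{1-i}$. By H\"older's inequality and the identity $\rho(1-q)=q$, its cost is at most
\[
(2|\Theta_i|)^{1-q}\,2^{(1-i)q}\leq KL^q\leq KL .
\]

{\bf Products of splits:}
Multiply a layer of cost $\kappa$ entrywise by a simple matrix. Apply the claim inside each rectangle of the layer, and collect the terms with the same index $i$. The rectangles collected in this way are disjoint. So the product is a sum of $L+1$ layers, each of cost at most $KL\kappa$. By induction, an entrywise product of at most $k$ simple matrices is a sum of at most $(L+1)^k$ layers of cost at most $(KL)^k$.

{\bf Truncation:}
In each layer keep the rectangles of area greater than $\epsilon^2$. There are at most $(KL)^k\epsilon^{-2q}$ of them. By disjointness, the mean square of the discarded part of the layer equals its total area, which is at most $(KL)^k\epsilon^{2-2q}$. Let $\cV_1$ be the span of the indicators $I_A$ of the rectangles kept in all layers. Its dimension is at most $(KL)^{2k}\epsilon^{-2q}$. By the triangle inequality over the layers, the squared distance of a column of the product from $\cV_1$, averaged over the columns, is at most $(KL)^{3k}\epsilon^{2-2q}$.

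At least half of the columns therefore have squared distance at most twice this bound. Remove them and repeat the construction on the remaining columns. After at most $L$ rounds none is left. The sum $\cV$ of the spaces obtained has dimension at most $L(KL)^{2k}\epsilon^{-2q}$, and every column is within squared distance $2(KL)^{3k}\epsilon^{2-2q}$ of it.

{\bf Application to the basis:}
Let $X$ index the $m$ points. Sort the elements of $\cH(\cS,k)$ into finitely many types, according to the number of factors, the subfamily in Definition \ref{defdim} from which each split comes, and the side of the split. For one type, let $\Theta$ contain one tuple of splits for each distinct restriction to the $m$ points. By (S3), $|\Theta|\leq Km^K$, so that $L\leq K\log(2/\epsilon)$.

The matrix of each factor is simple by (S3). For kind (A), evaluations at $j$ points are $j$ linear functions on a set of coefficient vectors of dimension at most $\rho$. For kind (B), $j$ splits are $j$ affine functions on the image of $\phi$, which has dimension at most $\rho$. Adding the spaces obtained for the different types proves the lemma for tree bases. $\Box$

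\subsection{The indicator basis of a feature map}
Here $q=1/2$. Put $L=\lceil\log_2(1/\epsilon)\rceil+1$. We claim that for every measure $\mu$ on $\R^p$ of total mass $|\mu|\leq1$ there is a list of at most $L^p|\mu|/\epsilon$ boxes with the following property: every box $B$ contains disjoint listed boxes that cover all of $B$ except for mass at most $(8L)^p\epsilon$.

We use induction on $p$. For $p=0$, list the one-point space if its mass exceeds $\epsilon$. For $p\geq1$, build a tree of intervals for the last coordinate, starting from $\R$. Whenever an open interval $J$ has $\mu(\R^{p-1}\times J)>\epsilon$, divide it at a median into a point and two open intervals, each open interval having at most half its mass. There are at most $L$ generations, and each consists of disjoint intervals. For every interval $J$ of the tree, points included, list the boxes $B'\times J$ with $B'$ in the list for the measure $\mu(\cdot\times J)$. The list has at most $L\cdot L^{p-1}|\mu|/\epsilon$ members.

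Let $B=B_0\times J_0$. Among disjoint intervals, at most two meet both $J_0$ and its complement. So there are at most $6L$ maximal tree intervals inside $J_0$, and the rest of $J_0$ is covered by at most two undivided open intervals, each of mass at most $\epsilon$. Apply the induction hypothesis to $B_0$ over each maximal interval. The uncovered mass is at most $6L(8L)^{p-1}\epsilon+2\epsilon\leq(8L)^p\epsilon$. This proves the claim.

Apply the claim to the image of $\mu_m$ under $\Phi$. Let $\cV$ be spanned by the indicators of the connected components of $\Phi^{-1}(B')$, for all listed boxes $B'$. Each such set has at most $K$ components, so $\dim\cV\leq KL^p/\epsilon$. Let $E$ be a component of $\Phi^{-1}(B)$. If $B'\subset B$, then every component of $\Phi^{-1}(B')$ is either contained in $E$ or disjoint from it. Summing those contained in $E$, over the disjoint listed boxes inside $B$, gives an element of $\cV$ within squared distance $(8L)^p\epsilon$ of $I_E$. $\Box$

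\section{Localization of the empirical process: Proof of Lemma \ref{lemloc}}\label{appC}
Rescale $\cG$ so that it is bounded by $1/2$, and put
\[
J(\delta)=\sup_\mu\int_0^\delta\{1+\log N(\epsilon,\cG,L^2(\mu))\}^{1/2}\,d\epsilon .
\]
Theorem 2.1 of \citet{vdVW11}, with envelope one, states that for $0<\delta<1$,
\[
E\sup_{g\in\cG:\,Pg^2<\delta^2}n^{1/2}|(P_n-P)g|\leq KJ(\delta)\Big(1+\frac{J(\delta)}{\delta^2n^{1/2}}\Big).
\]
By (\ref{entropy}), $J(\delta)\leq K\delta^{1/(\rho+1)}\log^Kn$ for $\delta\geq n^{-1/2}$. If the power of the logarithm in $a_n$ is large enough, then for $\delta^2=ta_n$ with $t\geq1$ we get $n^{-1/2}J(\delta)\leq Ka_nt^{1/4}$. So the supremum $Z(t)$ of $|(P_n-P)g|$ over $Pg^2\leq ta_n$ satisfies $EZ(t)\leq Ka_nt^{1/4}$ for all $t\geq1$.

Suppose that $|(P_n-P)g|>\eta Pg^2+ta_n$ for some $g$. Then either $Z(t)>ta_n$, or $Z(2^jt)>\eta2^{j-1}ta_n$ for some $j\geq1$. By Markov's inequality, the probability of this event is at most
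\[
K\sum_{j\geq0}(2^jt)^{-3/4}\leq Kt^{-3/4},
\]
where $K$ depends on $\eta$ but not on $P$. $\Box$

\end{document}
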